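# The Glivenko–Cantelli Laws of a Class

Claude

*Autonomous unpublished manuscript*

The Glivenko–Cantelli laws of a uniformly bounded class $\mathcal F$ of Borel functions on $\mathbb R^d$ are those $P$ whose empirical measures converge to $P$ uniformly over $\mathcal F$ almost surely. We ask which sets of laws arise in this way. A set of laws invariant under diffeomorphisms arises from an image admissible Suslin class if and only if it consists of the laws whose nonatomic part vanishes on each member of some $\sigma$-compact family of compact sets. The reason is that for every such class, after a random smooth change of coordinates, the Glivenko–Cantelli property is decided by null sets. For the nonatomic part of a law, a positive lower bound on packing dimension is a Glivenko–Cantelli property of some class. A positive lower bound on Hausdorff dimension is not, and neither is absolute continuity. For Suslin classes of sets we characterize inclusion between sets of Glivenko–Cantelli laws combinatorially. With neither invariance nor measurability, we describe all the sets that arise, assuming the continuum hypothesis.

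**KEY WORDS:** Laws of large numbers; null sets; random diffeomorphisms; shattering.

## 1. INTRODUCTION

Let $X=\mathbb R^d$. A *law* is a Borel probability measure on $X$. For a law $P$, let $P_c$ be its nonatomic part and $P_n$ the empirical measure of $n$ independent observations from $P$. A *class* will always mean a nonempty, uniformly bounded family $\mathcal F$ of Borel functions on $X$, and sets are identified with their indicators. For a finite signed measure $\nu$, put $\|\nu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\int f\,d\nu|$. The set of *Glivenko–Cantelli laws* of $\mathcal F$ is

$$GC(\mathcal F):=\{P:\ \|P_n-P\|_{\mathcal F}\to0\text{ almost surely}\}.$$

Call $\mathcal F$ a *Suslin class* if $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a standard Borel space and $(\theta,x)\mapsto f_\theta(x)$ is Borel. This is the image admissible Suslin condition (Ref. 4, Section 10.3). Countable classes satisfy it.

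Dudley, Giné and Zinn$^{(5)}$ considered both extremes of $GC(\mathcal F)$. For their universal Glivenko–Cantelli classes it contains every law. For the class in their Proposition 9(ii) it contains no nonatomic law. Our question is what lies between: *which sets of laws have the form $GC(\mathcal F)$?* For example, can the uniform law of large numbers hold exactly for the singular laws? Or, apart from atoms, exactly for the absolutely continuous ones?

Talagrand$^{(12)}$ gave a criterion for one given law to belong to $GC(\mathcal F)$. Van Handel$^{(13)}$ characterized the separable classes for which every law does, and Pestov$^{(10)}$ gave a countable class for which no nonatomic law does. For convex sets and lower layers, the classical conditions on $P$ require certain boundaries to be null.$^{(6),(11)}$ To our knowledge the inverse problem has not been studied. It has a counterpart in harmonic analysis, where Lyons$^{(7)}$ showed that the measures whose Fourier coefficients tend to zero are determined by their common null sets.

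**Definitions.** A family $\mathcal K$ of nonempty compact subsets of $X$ is *$\sigma$-compact* if it is a countable union of families that are compact for the Hausdorff metric. Put

$$\mathcal K^\perp:=\{P:\ P_c(K)=0\text{ for all }K\in\mathcal K\}.$$

A set of laws is *invariant* if it contains the image $\sigma P$ of each of its members $P$ under each $C^\infty$ diffeomorphism $\sigma$ of $X$.

Absolute continuity, singularity, rectifiability and bounds on dimension all define invariant sets. Our main result (Theorem 4) is that an invariant set is $GC(\mathcal F)$ for a Suslin class if and only if it is $\mathcal K^\perp$ for a $\sigma$-compact family $\mathcal K$. It rests on Theorem 3, which needs no invariance. For any Suslin class, the laws almost all of whose images under a certain random diffeomorphism lie in $GC(\mathcal F)$ form such a set $\mathcal K^\perp$.

One consequence is a Fubini theorem. A Suslin class that is Glivenko–Cantelli for arc length on every smooth arc is Glivenko–Cantelli for every absolutely continuous law (Corollary 1). Straight segments do not suffice (Proposition 2).

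Without invariance, null sets no longer determine $GC(\mathcal F)$. For Suslin classes of sets, Theorem 5 gives a combinatorial criterion for one set of Glivenko–Cantelli laws to be included in another. Theorem 6 describes the sets $GC(\mathcal F)$ for arbitrary classes, using the continuum hypothesis in one direction. It follows, without that hypothesis, that a class with a nonatomic Glivenko–Cantelli law always has one of Hausdorff dimension zero (Corollary 4).

## 2. GLIVENKO–CANTELLI LAWS AND NULL SETS

For $\alpha<\beta$, let $W_n(\mathcal F,\alpha,\beta)$ be the set of $(x,y)\in X^n\times X^n$ such that some $f\in\mathcal F$ satisfies $f(x_i)<\alpha<\beta<f(y_i)$ for all $i\le n$. Say that $\mathcal F$ *splits* a law $Q$ if there are $\alpha<\beta$ such that $W_n(\mathcal F,\alpha,\beta)$ has outer $Q^{2n}$-measure 1 for every $n$. Equivalently, $W_n(\mathcal F,\alpha,\beta)$ meets every Borel set of positive $Q^{2n}$-measure.

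A class of sets *shatters* a finite set if it cuts out all of its subsets. It *finitely shatters* $K$ if it shatters each finite subset of $K$. Stars denote measurable covers and outer measures or expectations. We use the following results of Ref. 12, as stated in Ref. 5, Theorems 1–3.

**Theorem 1.** (Talagrand.) Let $\mathcal F$ be a class and $P$ a law.

(a) $P\in GC(\mathcal F)$ if and only if $E\|P_n-P\|^*_{\mathcal F}\to0$.

(b) $P\notin GC(\mathcal F)$ if and only if $\mathcal F$ splits $P(\cdot\,|A)$ for some Borel set $A$ with $P(A)>0$.

(c) If $\mathcal C$ is a Suslin class of sets, then $P\notin GC(\mathcal C)$ if and only if there is a Borel set $A$ with $P(A)>0$ such that $Q:=P(\cdot\,|A)$ is nonatomic and, for each $n$, $\mathcal C$ shatters $\{x_1,\dots,x_n\}$ for $Q^n$-almost all $x$.

For $(x,y)\in X^n\times X^n$ put

$$\Phi_n^{\mathcal F}(x,y):=\Big\|\frac1n\sum_{i=1}^n(\delta_{y_i}-\delta_{x_i})\Big\|_{\mathcal F}.$$

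On $W_n(\mathcal F,\alpha,\beta)$ this exceeds $\beta-\alpha$. By (a) and the triangle inequality,

$$P\in GC(\mathcal F)\quad\text{implies}\quad \int^*\Phi_n^{\mathcal F}\,dP^{2n}\to0. \tag{1}$$

**Proposition 1.** If $\mathcal F$ splits $Q$, then $Q$ is nonatomic and $\mathcal F$ splits every law $Q'\ll Q$. A law $P$ lies outside $GC(\mathcal F)$ if and only if $\mathcal F$ splits some law $Q\ll P_c$. In particular, $GC(\mathcal F)$ contains the purely atomic laws, and if it contains $P$ then it contains every $P'$ with $P'_c\ll P_c$.

*Proof.* The set $W_1$ misses the diagonal, so $Q$ has no atoms. If $Q'\ll Q$, then $Q'^{\,2n}\ll Q^{2n}$, so $\mathcal F$ splits $Q'$. Theorem 1(b) now gives the "only if" part. Conversely, if $\mathcal F$ splits $Q\ll P_c$, let $A:=\{dQ/dP>0\}$. Then $P(\cdot\,|A)\ll Q$ is split, and Theorem 1(b) applies again. □

Next we construct classes with prescribed Glivenko–Cantelli laws. Countably many classes are combined by shrinking diameters, a device taken from Ref. 5, Example 3 and Proposition 6. A *cube of order $k$* is a half-open dyadic cube of side $2^{-k}$.

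**Theorem 2.** For every $\sigma$-compact family $\mathcal K$ there is a countable class $\mathcal C$ of finite unions of dyadic cubes with $GC(\mathcal C)=\mathcal K^\perp$.

*Proof.* Write $\mathcal K=\bigcup_{m\ge1}\mathcal K_m$ with each $\mathcal K_m$ compact. For $k\ge m$, let $\mathcal C_{m,k}$ consist of all unions of cubes of order $k$ such that the cubes lie in a single cube of order $m$ and all meet a single $K\in\mathcal K_m$. The members of $\mathcal K_m$ lie in one bounded set, so $\mathcal C_{m,k}$ is finite. Let $\mathcal C$ consist of the empty set and the members of all the $\mathcal C_{m,k}$.

Suppose $P_c(K)>0$ for some $K\in\mathcal K_m$. Choose a cube $I$ of order $m$ with $P_c(K\cap I)>0$. Finitely many distinct points of $K\cap I$ lie in distinct cubes of order $k$ when $k$ is large, so $\mathcal C$ finitely shatters $K\cap I$. Hence $\mathcal C$ splits $P_c(\cdot\,|K\cap I)$, and $P\notin GC(\mathcal C)$.

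Now let $P\in\mathcal K^\perp$ and $\varepsilon>0$. By Proposition 1 we may assume that $P$ is nonatomic. Choose $m_0$ so that every cube of order $m_0$ has probability less than $\varepsilon$. Choose finitely many of these cubes so that the complement of their union also has probability less than $\varepsilon$. For $m\ge m_0$, each member of $\mathcal C_{m,k}$ lies in one of the chosen cubes or in that complement.

Fix $m<m_0$. For each $K\in\mathcal K_m$ there is an $r(K)>0$ such that the $2r(K)$-neighborhood of $K$ has probability less than $\varepsilon$. Finitely many Hausdorff balls with centers $K$ and radii $r(K)$ cover $\mathcal K_m$. So for all large $k$, each member of $\mathcal C_{m,k}$ lies in one of the corresponding finitely many neighborhoods.

Thus there are Borel sets $U_1,\dots,U_N$, each of probability less than $\varepsilon$, such that all but finitely many members of $\mathcal C$ lie in some $U_j$. For $C\subset U_j$ we have $|P_n(C)-P(C)|\le\max(P_n(U_j),P(U_j))$. The strong law of large numbers gives $\limsup_n\|P_n-P\|_{\mathcal C}\le\varepsilon$ almost surely. □

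**Example 1.** Let $0<s\le d$. For $m>1/s$, let $\mathcal K_m$ consist of the nonempty compact sets $K\subset\{|x|\le m\}$ with the following property. For each $r\in(0,1]$, every subset of $K$ with mutual distances greater than $r$ has at most $mr^{-s+1/m}$ points. This family is closed, hence compact.

The members of the $\mathcal K_m$ are exactly the nonempty compact sets of upper box dimension less than $s$. They have packing dimension less than $s$, and every set of packing dimension less than $s$ is covered by countably many of them (Ref. 8, Chapter 5). So some countable class is Glivenko–Cantelli exactly when $P_c$ vanishes on all Borel sets of packing dimension less than $s$.

**Example 2.** Let $1\le k<d$. The images of $[0,1]^k$ under $m$-Lipschitz maps into $\{|x|\le m\}$ form a compact family, by the Arzelà–Ascoli theorem. So some countable class is Glivenko–Cantelli exactly when $P_c$ is purely $k$-unrectifiable, that is, vanishes on every Lipschitz image of $[0,1]^k$.

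Not every Suslin class has its Glivenko–Cantelli laws determined by null sets, even if it is invariant under affine maps.

**Proposition 2.** Let $\mathcal C$ be the Suslin class of finite subsets of $\mathbb R^2$ having no three collinear points. A nonatomic law belongs to $GC(\mathcal C)$ if and only if it is carried by countably many lines. There is no family of Borel sets such that $GC(\mathcal C)$ consists of the laws whose nonatomic part vanishes on all of them.

*Proof.* A nonatomic law $P$ gives positive mass to at most countably many lines. Let $A$ be the complement of their union. If $P(A)>0$, then independent points from $P(\cdot\,|A)$ are almost surely distinct, with no three collinear. So $\mathcal C$ splits $P(\cdot\,|A)$.

If $P(A)=0$, then every law $Q\ll P$ gives positive mass to some line. With positive $Q^6$-probability, $y_1,y_2,y_3$ are then distinct and collinear, so $\mathcal C$ does not split $Q$.

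Finally, a Borel set that is null for length on every segment is Lebesgue null. But the uniform law on a square is not in $GC(\mathcal C)$. □

## 3. INVARIANT SETS OF LAWS

We first choose a random diffeomorphism. Perturbing a map at random by a linear family is familiar from the theory of prevalence (Hunt, Sauer and Yorke$^{(2)}$).

For each open ball $B$ with rational center and radius, fix a smooth function $\varphi_B$ that equals 1 on $B$ and has support in the concentric open ball $2B$. Let $v_1,v_2,\dots$ enumerate the vector fields $\varphi_Be_i$, where $e_1,\dots,e_d$ is the standard basis. Choose $c_j>0$ with

$$c_j\|v_j\|_{C^j}\le2^{-j}\qquad\text{and}\qquad\sum_jc_j\operatorname{Lip}(v_j)\le\tfrac12 .$$

Let $\mu$ be the product of the uniform laws on $\Omega:=[-1,1]^{\mathbb N}$, and put

$$\sigma_\omega(x):=x+\sum_jc_j\omega_jv_j(x).$$

Each $\sigma_\omega$ differs from the identity by a smooth contraction, so it is a $C^\infty$ diffeomorphism. The map $(\omega,x)\mapsto\sigma_\omega(x)$ is continuous. We let $\sigma_\omega$ act on tuples coordinatewise.

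**Proposition 3.** Let $\Phi$ be a bounded, universally measurable function on $X^k$. Then $z\mapsto\int\Phi(\sigma_\omega z)\,d\mu(\omega)$ is continuous at each $z$ with distinct coordinates.

*Proof.* Choose rational balls $B_l\ni z_l$ such that the $2B_l$ are disjoint. Let $J$ be the set of the $dk$ indices of the fields $\varphi_{B_l}e_i$. For $z'\in B_1\times\dots\times B_k$ we have

$$\sigma_\omega z'=\xi+h(z').$$

Here $\xi=(c_j\omega_j)_{j\in J}$ is uniformly distributed on a box in $\mathbb R^{dk}$. The term $h(z')$ depends only on the $\omega_j$ with $j\notin J$, and $|h(z')-h(z)|\le\frac32|z'-z|$.

Condition on the $\omega_j$ with $j\notin J$. The total variation distance between the distributions of $\sigma_\omega z'$ and $\sigma_\omega z$ is then seen to be at most the supremum, over $|t|\le\frac32|z'-z|$, of the distance between those of $\xi+t$ and $\xi$. This tends to 0 as $z'\to z$. □

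**Theorem 3.** For every Suslin class $\mathcal F$ there is a $\sigma$-compact family $\mathcal K$ such that, for every law $P$,

$$\sigma_\omega P\in GC(\mathcal F)\ \text{ for $\mu$-almost all }\omega\qquad\text{if and only if}\qquad P\in\mathcal K^\perp .$$

*Proof.* We may assume that $\mathcal F=-\mathcal F$. Let $\mathcal G$ be the class of all functions

$$g(x)=\int f_{\theta(\omega)}(\sigma_\omega x)\,d\mu(\omega),$$

where $\theta(\cdot)$ runs over the Borel maps from $\Omega$ to $\Theta$. These functions are Borel and uniformly bounded. We claim that for every finite signed measure $\nu$,

$$\|\nu\|_{\mathcal G}=\int\|\sigma_\omega\nu\|_{\mathcal F}\,d\mu(\omega). \tag{2}$$

To see this, note that $H(\omega,\theta):=\int f_\theta\circ\sigma_\omega\,d\nu$ is bounded and Borel, with $\sup_\theta H(\omega,\theta)=\|\sigma_\omega\nu\|_{\mathcal F}$. Such a supremum is universally measurable. For each $\varepsilon>0$ it is attained within $\varepsilon$ by a universally measurable selection $\theta(\omega)$ (Ref. 1, Propositions 7.47 and 7.50). The selection agrees $\mu$-almost everywhere with a Borel map, so (2) follows from Fubini's theorem.

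Fix $P$ and let $e_n(\omega):=E\|\sigma_\omega(P_n-P)\|_{\mathcal F}$. The norm here is universally measurable jointly in $\omega$ and the sample. Hence (2) gives

$$E\|P_n-P\|_{\mathcal G}=\int e_n\,d\mu .$$

The $e_n$ are uniformly bounded. They are nonincreasing in $n$, because $P_{n+1}$ is the average of the $n+1$ empirical measures obtained by omitting one observation. So their integrals tend to 0 if and only if $e_n\to0$ almost everywhere. Since $\sigma_\omega P_n$ is an empirical measure for $\sigma_\omega P$, Theorem 1(a) gives

$$P\in GC(\mathcal G)\quad\text{if and only if}\quad\sigma_\omega P\in GC(\mathcal F)\text{ for almost all }\omega. \tag{3}$$

It remains to determine $GC(\mathcal G)$. By (2),

$$\Phi_n^{\mathcal G}(z)=\int\Phi_n^{\mathcal F}(\sigma_\omega z)\,d\mu(\omega).$$

By Proposition 3, $\Phi_n^{\mathcal G}$ is therefore continuous at every $z\in X^{2n}$ with distinct coordinates.

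Let $\mathcal K_m$ consist of the nonempty compact sets $K\subset\{|x|\le m\}$ such that

$$\Phi_n^{\mathcal G}(z)\ge1/m\quad\text{for all $n$ and all $z\in K^{2n}$ with distinct coordinates.}$$

Suppose $K_i\in\mathcal K_m$ and $K_i\to K$. Any tuple of distinct points of $K$ is a limit of tuples of points of $K_i$, which are distinct for large $i$. By continuity, $K\in\mathcal K_m$. Thus $\mathcal K_m$ is closed, hence compact. Put $\mathcal K:=\bigcup_m\mathcal K_m$. We show that $GC(\mathcal G)=\mathcal K^\perp$.

Suppose $P_c(K)>0$ for some $K\in\mathcal K_m$, and let $Q:=P_c(\cdot\,|K)$. Then $\Phi_n^{\mathcal G}\ge1/m$ almost surely for $Q^{2n}$, for every $n$. By (1), $Q\notin GC(\mathcal G)$. By Proposition 1, $P\notin GC(\mathcal G)$.

Conversely, suppose $P\notin GC(\mathcal G)$. Then $\mathcal G$ splits some law $Q\ll P_c$, at levels $\alpha<\beta$ say. After conditioning on a ball, we may assume that the support $K$ of $Q$ is compact. Let $z\in K^{2n}$ have distinct coordinates. Each neighborhood of $z$ has positive $Q^{2n}$-measure, so it meets $W_n(\mathcal G,\alpha,\beta)$. On that set $\Phi_n^{\mathcal G}>\beta-\alpha$, so continuity gives $\Phi_n^{\mathcal G}(z)\ge\beta-\alpha$. Hence $K\in\mathcal K_m$ for large $m$. Since $Q(K)=1$, we have $P_c(K)>0$.

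Together with (3), this proves the theorem. □

**Theorem 4.** For an invariant set $\Gamma$ of laws on $\mathbb R^d$, the following are equivalent:

(a) $\Gamma=GC(\mathcal F)$ for a Suslin class $\mathcal F$.

(b) $\Gamma=GC(\mathcal C)$ for a countable class $\mathcal C$ of finite unions of dyadic cubes.

(c) $\Gamma=\mathcal K^\perp$ for a $\sigma$-compact family $\mathcal K$ of compact sets.

*Proof.* By Theorem 2, (c) implies (b), and (b) implies (a) trivially. Assume (a). By invariance, for each $\omega$ we have $P\in\Gamma$ if and only if $\sigma_\omega P\in\Gamma$. So Theorem 3 gives (c). □

The next corollary says that Lebesgue measure is, in this sense, the easiest nonatomic case. It assumes no invariance of $GC(\mathcal F)$.

**Corollary 1.** Let $\mathcal F$ be a Suslin class. If $GC(\mathcal F)$ contains all diffeomorphic images of one nonatomic law $P$, then it contains every absolutely continuous law. This holds in particular if $\mathcal F$ is Glivenko–Cantelli for normalized arc length on every smooth arc.

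*Proof.* Take $\mathcal K$ from Theorem 3. Every translate of $P$ belongs to $\mathcal K^\perp$. So each $K\in\mathcal K$ has Lebesgue measure $\int P(K-t)\,dt=0$. The standard Gaussian law $\gamma$ is therefore in $\mathcal K^\perp$, and $\sigma_\omega\gamma\in GC(\mathcal F)$ for some $\omega$. This law is equivalent to Lebesgue measure, so Proposition 1 applies.

For the last assertion, let $P$ be uniform on a segment. Its diffeomorphic images are equivalent to arc length on smooth arcs. □

Proposition 2 shows that straight segments cannot replace arcs. Example 2, with $k=1$ and $d\ge2$, shows that the converse fails.

**Corollary 2.** Let $\mathcal F$ be a Suslin class such that $GC(\mathcal F)$ is invariant. Then every mixture $\int Q\,d\pi(Q)$ of nonatomic members of $GC(\mathcal F)$ belongs to $GC(\mathcal F)$. Moreover, either $GC(\mathcal F)$ contains only the purely atomic laws, or it contains all absolutely continuous laws and a dense $G_\delta$ set of laws in the weak topology.

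*Proof.* Write $GC(\mathcal F)=\mathcal K^\perp$, where $\mathcal K=\bigcup_m\mathcal K_m$ with each $\mathcal K_m$ compact. The assertion on mixtures is then immediate.

Suppose $GC(\mathcal F)$ contains a law that is not purely atomic. Then it contains a nonatomic law by Proposition 1, and all absolutely continuous laws by Corollary 1.

The map $(Q,K)\mapsto Q(K)$ is upper semicontinuous, hence so is $Q\mapsto\sup_{K\in\mathcal K_m}Q(K)$. The laws vanishing on every $K\in\mathcal K$ therefore form a $G_\delta$ subset of $\mathcal K^\perp$. This subset contains the absolutely continuous laws, so it is dense. □

## 4. SUSLIN CLASSES WITHOUT INVARIANCE

Consider a rooted tree in which every node has finitely many children, and at least two. A *Cantor scheme* assigns a nonempty compact set $K_s$ to each node $s$, so that $K_s$ is the disjoint union of the sets of its children and diameters tend to 0 along each branch. The set at the root is the *body* of the scheme. Its *natural law* divides the mass of each node equally among the children, and is nonatomic.

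A scheme is *sparse* for a class $\mathcal C$ of sets if the following holds at every node. Whenever one point is chosen from the set of each child, $\mathcal C$ shatters no subset containing at least half of the chosen points.

**Theorem 5.** Let $\mathcal C$ and $\mathcal D$ be Suslin classes of sets. Then $GC(\mathcal C)\setminus GC(\mathcal D)$ is nonempty if and only if some Cantor scheme is sparse for $\mathcal C$ and has its body finitely shattered by $\mathcal D$. The natural law of any such scheme belongs to $GC(\mathcal C)\setminus GC(\mathcal D)$, and the scheme can be chosen with body of Hausdorff dimension zero.

*Proof.* Let $Q$ be the natural law of such a scheme. Clearly $\mathcal D$ splits $Q$. Suppose $Q\notin GC(\mathcal C)$, and take $A$ as in Theorem 1(c). By martingale convergence, $Q(A\,|K_s)>1/2$ for some node $s$. Then $Q(A\cap K_t)>0$ for more than half of the children $t$ of $s$. The product of these sets $A\cap K_t$ has positive measure, and by sparseness none of its tuples is shattered. This contradicts the choice of $A$.

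For the converse, let $P\in GC(\mathcal C)\setminus GC(\mathcal D)$. By Theorem 1(c) and Proposition 1, we may assume that $P$ is nonatomic and that $\mathcal D$ shatters $P^n$-almost all tuples, for each $n$.

Call a tuple *light* if $\mathcal C$ shatters no subset containing at least half of its coordinates. The light $k$-tuples form a coanalytic, hence universally measurable, set. Let $\varepsilon_i$ be independent random signs. For a tuple of $k$ distinct points that is not light,

$$E_\varepsilon\sup_{C\in\mathcal C}\sum_{i=1}^k\varepsilon_i1_C(x_i)\ge k/4,$$

as one sees by choosing $C$ to match the signs on the shattered subset. On the other hand, if $P(A)>0$, then $P(\cdot\,|A)\in GC(\mathcal C)$. By the usual symmetrization inequality, the mean of the left side under $P(\cdot\,|A)^k$ is $o(k)$. Thus:

$$\text{If }P(A)>0,\text{ the light tuples in }A^k\text{ have positive measure for all large }k. \tag{4}$$

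We now use a fusion argument of the kind introduced by Mycielski.$^{(9)}$ We construct finite trees $T_1\subset T_2\subset\cdots$ with leaf sets $L_j$. The tree $T_1$ is a single node, and $T_{j+1}$ is obtained by giving children to one leaf $s_j$ of least depth in $T_j$. We also construct disjoint compact sets $B_{j,s}$, $s\in L_j$, of diameter at most $|L_j|^{-j}$, and compact sets $Z_j\subset\prod_{s\in L_j}B_{j,s}$ of positive product measure. They will satisfy:

(i) $\mathcal D$ shatters the coordinates of each $z\in Z_j$.

(ii) $B_{j+1,t}\subset B_{j,s}$ if $t=s$ or $t$ is a child of $s$.

(iii) If $z\in Z_{j+1}$, the coordinates indexed by the children of $s_j$ form a light tuple. Deleting all but any one of these coordinates gives a point of $Z_j$.

Inner regularity provides $Z_1=B_{1,s_1}$. Given $Z_j$, write its points as $(z',x)$, where $x$ is the coordinate at $s_j$. The section $A(z'):=\{x:(z',x)\in Z_j\}$ has positive measure for a set of $z'$ of positive measure. By (4) and Fubini's theorem, for some $k\ge2$ the set

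$$\{(z',x_1,\dots,x_k):\ x_1,\dots,x_k\in A(z')\text{ and }(x_1,\dots,x_k)\text{ is light}\}$$

has positive measure. Give $s_j$ exactly $k$ children. Discard the null set of tuples that have repeated coordinates or are not shattered by $\mathcal D$.

What remains meets some product of disjoint, sufficiently small closed cubes in a set of positive measure. Let $Z_{j+1}$ be a compact subset of this intersection with positive measure. Intersect the cubes with the preceding sets $B_{j,s}$ to obtain the $B_{j+1,t}$. Then (i)–(iii) hold.

Each branch of $\bigcup_jT_j$ determines a point, by (ii). Let $K_s$ be the set of points determined by branches through $s$. This is a Cantor scheme. Its body is covered by $|L_j|$ sets of diameter at most $|L_j|^{-j}$ for each $j$, so it has Hausdorff dimension zero.

Choose a point $p_s\in K_s$ for each $s\in L_j$. For $l>j$, take any point of $Z_l$ and keep only the coordinates on the branches of the $p_s$. By (iii) this gives a point of $Z_j$, and these points converge to $(p_s)$ as $l\to\infty$. As $Z_j$ is closed,

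$$\prod_{s\in L_j}K_s\subset Z_j.$$

Now (i) shows that $\mathcal D$ finitely shatters the body, and (iii) shows that the scheme is sparse for $\mathcal C$. □

**Corollary 3.** Two Suslin classes of sets have the same Glivenko–Cantelli laws if they have the same ones among the laws carried by compact sets of Hausdorff dimension zero. A Suslin class of sets has a nonatomic Glivenko–Cantelli law if and only if some Cantor scheme is sparse for it.

*Proof.* The first assertion is immediate. For the second, let $\mathcal D$ be the class of all finite sets, whose Glivenko–Cantelli laws are the purely atomic ones. □

Taking $\mathcal C=\{\emptyset\}$ instead shows that a Suslin class of sets is universal Glivenko–Cantelli exactly when it finitely shatters no uncountable compact set. This special case also follows directly from Theorem 1(c) and Mycielski's theorem.

## 5. CLASSES WITHOUT MEASURABILITY

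For arbitrary classes, null sets in $X$ must be replaced by null sets in all the powers $X^n$.

**Definitions.** Let $\mathcal Q$ be a family of nonatomic laws. A Borel set $B\subset X^n$ is *$\mathcal Q$-null* if $Q^n(B)=0$ for all $Q\in\mathcal Q$. The family $\mathcal Q$ *imitates* a law $R$ if, for every $n$, each $\mathcal Q$-null subset of $X^n$ is $R^n$-null. Let $\mathcal Q^\circ$ be the set of laws $P$ such that $\mathcal Q$ imitates no law $R\ll P$.

An imitated law is nonatomic, since the diagonal of $X^2$ is $\mathcal Q$-null.

**Proposition 4.** For each $P\in\mathcal Q^\circ$ there is a Suslin class $\mathcal C_P$ of finite sets such that $P\in GC(\mathcal C_P)\subset\mathcal Q^\circ$ and, for every $n$, the set $\{y\in X^n:\{y_1,\dots,y_n\}\notin\mathcal C_P\}$ is $\mathcal Q$-null.

*Proof.* Countable unions of $\mathcal Q$-null sets are $\mathcal Q$-null. So for each $k$ there is a $\mathcal Q$-null set $N_k\subset X^k$ of maximal $P^k$-measure. Let $\mathcal C_P$ consist of the finite sets $S$ such that, for every $k$, no $k$-tuple of distinct points of $S$ lies in $N_k$. This class is Suslin and has the last property stated. It therefore splits every law imitated by $\mathcal Q$, so $GC(\mathcal C_P)\subset\mathcal Q^\circ$.

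Suppose $\mathcal C_P$ splits $R=P(\cdot\,|A)$. If $(x,y)\in W_k(\mathcal C_P,\alpha,\beta)$ and the $y_i$ are distinct, then $y\notin N_k$. Since $R$ is nonatomic, it follows that $R^k(N_k)=0$ for all $k$. By maximality, every $\mathcal Q$-null set $B\subset X^k$ has $P^k(B\setminus N_k)=0$, and so $R^k(B)=0$. Thus $\mathcal Q$ imitates $R$, contrary to $P\in\mathcal Q^\circ$. By Theorem 1(b), $P\in GC(\mathcal C_P)$. □

The recursion in part (b) below is modeled on the proof of Proposition 9(ii) in Ref. 5. Dobrić$^{(3)}$ earlier used disjoint sets to defeat the law of large numbers for one given law.

**Theorem 6.** (a) For every class $\mathcal F$ there is a family $\mathcal Q$ of nonatomic laws with $GC(\mathcal F)=\mathcal Q^\circ$.

(b) Assume the continuum hypothesis. For every family $\mathcal Q$ of nonatomic laws there is a class $\mathcal C$ of pairwise disjoint finite sets with $GC(\mathcal C)=\mathcal Q^\circ$.

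*Proof.* For (a), let $\mathcal Q_j$ consist of the nonatomic laws $Q$ whose support has diameter at most $1/j$ and for which

$$(Q^{2n})^*\{\Phi_n^{\mathcal F}\ge1/j\}=1\quad\text{for all }n.$$

Put $\mathcal Q:=\bigcup_j\mathcal Q_j$. If $P\notin GC(\mathcal F)$, then $\mathcal F$ splits some $Q\ll P$. Conditioning $Q$ on a small enough ball gives a member of $\mathcal Q$, so $P\notin\mathcal Q^\circ$.

Conversely, suppose $\mathcal Q$ imitates $R\ll P$. Choose $J$ so that the support of $R$ has diameter greater than $1/J$. Let $V_n\subset X^{2n}$ be the set of tuples whose coordinates have diameter greater than $1/J$. Then $R^{2n}(V_n)\to1$.

Let $B\subset V_n$ be a Borel set on which $\Phi_n^{\mathcal F}<1/J$. For $j\le J$, the outer measure condition makes $B$ null for $\mathcal Q_j$. For $j>J$, the diameter condition does so. Hence $R^{2n}(B)=0$, and it follows that

$$(R^{2n})^*\{\Phi_n^{\mathcal F}\ge1/J\}\ge R^{2n}(V_n)\to1.$$

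By (1) and Proposition 1, $P\notin GC(\mathcal F)$.

For (b), we may assume that $\mathcal Q$ is nonempty, since otherwise $\mathcal C=\{\emptyset\}$ will do. List the members of $\mathcal Q^\circ$ as $P^{(\xi)}$, $\xi<\omega_1$. List as $(n_\xi,B_\xi)$, $\xi<\omega_1$, all pairs $(n,B)$ for which $B\subset X^{2n}$ is Borel and not $\mathcal Q$-null.

At stage $\xi$, choose $(x,y)\in B_\xi$ with distinct coordinates such that $C_\xi:=\{y_1,\dots,y_{n_\xi}\}$ is disjoint from the earlier sets $C_\eta$ and belongs to $\mathcal C_{P^{(\eta)}}$ for all $\eta\le\xi$. These requirements exclude only countably many $\mathcal Q$-null sets, so the choice is possible. Let $\mathcal C:=\{C_\xi:\xi<\omega_1\}$.

If $\mathcal Q$ imitates $R$, then every Borel set of positive $R^{2n}$-measure occurs in the list, so it meets $W_n(\mathcal C,\frac13,\frac23)$. Thus $\mathcal C$ splits $R$, and $GC(\mathcal C)\subset\mathcal Q^\circ$.

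If $P=P^{(\eta)}$, then each member of $\mathcal C$ either belongs to $\mathcal C_P$ or lies in the countable set $\bigcup_{\xi<\eta}C_\xi$. The subsets of a countable set form a class that splits no law. So $P\in GC(\mathcal C)$ by Proposition 4. □

**Corollary 4.** Any class that has a nonatomic Glivenko–Cantelli law has one that is nonatomic and carried by a compact set of Hausdorff dimension zero. Neither measurability nor the continuum hypothesis is needed.

*Proof.* Let $P\in GC(\mathcal F)$ be nonatomic. Theorem 6(a) and Proposition 4 give a Suslin class $\mathcal C_P$ with $P\in GC(\mathcal C_P)\subset GC(\mathcal F)$. Apply Theorem 5 to $\mathcal C_P$ and the class of all finite sets. □

**Example 3.** By Corollary 4, no class is Glivenko–Cantelli exactly when $P_c$ is absolutely continuous. Nor, for $0<s\le d$, is any class Glivenko–Cantelli exactly when $P_c$ vanishes on all Borel sets of Hausdorff dimension less than $s$. By Example 1, the corresponding condition for packing dimension is realized by a countable class.

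**Example 4.** The singular laws form an invariant set that contains nonatomic laws and no absolutely continuous law. By Corollary 2, they are not the Glivenko–Cantelli laws of any Suslin class. They do form the set $\{\gamma\}^\circ$, where $\gamma$ is the standard Gaussian law. Under the continuum hypothesis they are therefore the Glivenko–Cantelli laws of a class of disjoint finite sets. So, under that hypothesis, measurability cannot be dropped from Theorem 4.

We do not know whether the continuum hypothesis can be removed from Theorem 6(b), even for the singular laws.
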